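# The Iterated Graphical Nadaraya-Watson Estimator on Latent Position Models

Claude

*Autonomous unpublished manuscript*

## Abstract

On a latent position graph with expected degrees of order $D$, the average of the labels around a node is within mean squared distance $O(1/D)$ of its population version. We determine how many rounds of averaging this bound survives. When the edge probabilities are at most $\alpha$, the worst-case integrated error over the first $t$ rounds has exact order $\min\{1,(1+\alpha t)/D\}$. There is no logarithmic factor, and neither smoothness nor a spectral gap is assumed. No estimator can avoid the term $\alpha t/D$, even if it sees the latent positions. At a single point the answer is different: on large sparse graphs it is $\min\{1,\,1/D+t^2/D^2\}$.

# 1 Introduction

Consider a graph on $n+1$ nodes with edge indicators $a_{ij}$, in which nodes $1,\dots,n$ carry real labels $Y_i$ and the last node has none. Put $Y_{n+1}=0$ and, $t$ times in succession, replace the value at each node by the mean over its neighbours. The unlabeled node ends with the value

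$$\hat f_t=(P^tY)_{n+1},\qquad P_{ij}=\frac{a_{ij}}{\hat d_i},\qquad \hat d_i=\sum_j a_{ij}, \tag{1.1}$$

where $0/0=0$. For $t=1$ this is the **Graphical Nadaraya-Watson** (GNW) estimator of Gjorgjevski [Gjo23]. For larger $t$ it is the linear part of a Graph Neural Network with mean aggregation.

The central result of [Gjo23] is that the variance of GNW on a Latent Position Model is at most of order $1/D$, where $D$ is the expected degree. This holds for every kernel, and $D$ may grow arbitrarily slowly. That report suggests that its methods can be extended to Graph Neural Networks. We ask how far the bound itself extends in the depth $t$, at the same level of generality.

Adding up the errors of the individual rounds gives a mean squared error of order $t^2/D$, which says nothing beyond $\sqrt D$ rounds. We show that the true limit is much larger, and we construct examples that attain it. If the edge probabilities are at most $\alpha$, the integrated error stays of order $1/D$ for $1/\alpha$ rounds, and it stays small until about $D/\alpha$ rounds. Deleting edges independently at random leaves $D/\alpha$ unchanged. Thus *sparsity does not reduce the critical depth*, provided the degrees diverge.

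## 1.1 Iterated Averaging

One round of averaging is analysed in [Gjo23] and [GKBD24], and the effect of finitely many rounds on prediction is studied in [Ker22]. Convergence of multilayer networks to their population limits is proved in [KBV20, CKTV23]. With Bernoulli edges, the bounds of [KBV20] need degrees of order at least $\log n$, and their constants grow with the order of the filter. The rates recently collected in [KV26] make the same assumption on the degrees. The classification accuracy gained from depth on sparse graphs, a different question, is studied in [Bar26].

Spectral sparsification [SS11], and its regularised version [CKLV18], use effective resistances to compare a graph with a random subgraph. We borrow this idea. Those results oversample the edges by a factor $\log n$, which we cannot afford. To our knowledge, matching upper and lower bounds in the depth were not previously known for (1.1).

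## 1.2 Background on the Latent Position Model

In the Latent Position Model (LPM) [HRH02], the nodes receive i.i.d. positions $X_1,\dots,X_{n+1}\in\mathbb R^d$ with density $p$ and support $Q$. Given the positions, the edges are independent Bernoulli variables with parameters $k_{ij}=k(X_i,X_j)$, where $k$ is a symmetric measurable kernel. There are no loops.

The main example in [Gjo23] is $k(x,z)=\alpha K((x-z)/h)$. There the degrees are typically of order $n\alpha h^d$, so $D/\alpha$ is of order $nh^d$. Our upper bounds allow any kernel.

## 1.3 Framework and Notation

For $i\le n$ the labels are $Y_i=f(X_i)+\epsilon_i$, with $\|f\|_\infty\le B$. The noise variables are i.i.d., centered, of variance $\sigma^2$, and independent of the positions and the edges. The observed graph is denoted by $G$. Following [Gjo23], set

$$c_n(x)=\int k(x,z)p(z)dz,\qquad d_n(x)=nc_n(x),\qquad Tf(x)=\frac{\int k(x,z)f(z)p(z)dz}{c_n(x)}.$$

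The following assumption is in force throughout.

**Assumption 1.** We have $k\le\alpha\le1$, and $d_n(x)\ge D\ge1$ for all $x\in Q$.

It implies $D\le n\alpha$. We write $\hat f_t(x)$ for (1.1) conditioned on $X_{n+1}=x$. The *pointwise* and *integrated variance proxies* are

$$v_{n,t}(x)=\mathbb E\big[(\hat f_t(x)-T^tf(x))^2\big],\qquad \bar v_{n,t}=\int v_{n,t}(x)p(x)dx.$$

The Sharp Variance Bound of [Gjo23, Section 2.2] reads $v_{n,1}(x)\le(261B^2+65\sigma^2)/d_n(x)$. The rows of $P^t$ have sum at most one, so we always have

$$\mathbb E\big[(\hat f_t(x)-T^tf(x))^2\,\big|\,X,G\big]\le4B^2+\sigma^2. \tag{1.2}$$

**Notation.** The letters $c,C$ denote positive absolute constants, which may change between occurrences. The symbol $\asymp$ denotes equality up to such constants. We put $\bar d=\int d_n(x)p(x)dx$ and write $\mathbb I$ for indicators. Chernoff's bound refers to $\mathbb P(N\le\mu/2)\le e^{-\mu/8}$ for a binomial variable $N$ of mean $\mu$.

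## 1.4 Outline

In this summary we take $\sigma\le B$.

**Chapter 2** treats the pointwise variance. We extend the decoupling trick of [Gjo23] from edges to paths, and we construct a layered graph on which the resulting bound is attained. For $\alpha\le1/D$ and $n\alpha\ge(2D)^{D+1}$ we obtain

$$\sup_{k,p,f,x}\ \max_{s\le t}\,v_{n,s}(x)\asymp B^2\min\Big\{1,\ \frac1D+\frac{t^2}{D^2}\Big\}.$$

**Chapter 3** contains the main result. For $1\le D\le n\alpha/6$, over the models with $k\le\alpha$ and $D\le d_n\le8D$,

$$\sup_{k,p,f}\ \max_{s\le t}\,\bar v_{n,s}\asymp B^2\min\Big\{1,\ \frac{1+\alpha t}{D}\Big\}.$$

As $D\to\infty$, these two results give the following necessary and sufficient conditions in the worst case.

| | The rate $1/D$ persists | The error tends to zero |
|---|---|---|
| Pointwise | $t=O(\sqrt D)$ | $t=o(D)$ |
| Integrated | $t=O(1/\alpha)$ | $t=o(D/\alpha)$ |

# 2 Pointwise Variance of Iterated GNW

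In this chapter node $n+1$ is called the root, and its position $x\in Q$ is fixed.

## 2.1 The decoupling trick along paths

We generate a non-backtracking walk from the root as follows. At each step, every edge at the current node except the one just used receives a fresh uniform mark in $[0,1]$. The walk follows the edge with the smallest mark. It dies if no edge is available.

Run two such walks for $t$ steps, independently given the graph. Number their steps $1,\dots,t$ and $t+1,\dots,2t$. Let $\mathcal A$ be the event that both survive and that their steps arrive at $2t$ distinct labeled nodes. On $\mathcal A$, let $y_m$ and $z_m$ be the positions of the departure and arrival nodes of step $m$, and let $u_m$ be the winning mark. Thus $y_1=y_{t+1}=x$, and $y_m=z_{m-1}$ otherwise.

For $2t<n$ we compare $(z,u)$ with a reference law $\mathbb P_0$. Under $\mathbb P_0$, the two sequences of positions are independent Markov chains started at $x$ with transition operator $T$. The marks are $u_m=\xi_m/c_n(y_m)$, where $\xi\in\mathbb R_+^{2t}$ is independent of the chains and has the Dirichlet density

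$$\frac{n!}{(n-2t)!}\Big(1-\sum_m\xi_m\Big)_+^{n-2t}.$$

Since $\mathbb E_0\xi_m\le1/n$ and $\mathbb E_0[\xi_m\xi_l]\le2/n^2$, for all $m,l$ we have

$$\mathbb E_0u_m\le1/D,\qquad \mathbb E_0[u_mu_l]\le2/D^2. \tag{2.1}$$

**Lemma 2.1.1.** *Let $2t<n$ and $\eta=2/D+4\alpha t^2/D+4t/D^2$. Then $\mathbb P(\mathcal A^c)\le\eta$, and for every bounded measurable $\varphi$,*

$$\big|\mathbb E[\varphi(z,u)\mathbb I(\mathcal A)]-\mathbb E_0\varphi(z,u)\big|\le2\eta\|\varphi\|_\infty.$$

*Proof.* The density of $(z,u)$ under $\mathbb P_0$ is

$$\frac{n!}{(n-2t)!}\ \prod_m k(y_m,z_m)p(z_m)\ \Big(1-\sum_m c_n(y_m)u_m\Big)_+^{n-2t}. \tag{2.2}$$

To compute the true density on $\mathcal A$, fix the ordered list of arrival nodes and their positions. There are $n!/(n-2t)!$ lists. The path edges are present with probability $\prod_mk(y_m,z_m)$. Given this, the walks follow the paths with winning marks $u\in[0,1]^{2t}$ with density $\mathbb E\prod_m(1-u_m)^{N_m}$, where $N_m$ counts the other edges competing at step $m$.

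The competitors form three independent groups. We bound each group using $\prod(1-b_m)\ge1-\sum b_m$ for $b_m\in[0,1]$.

- Each of the $n-2t$ nodes off the paths contributes, independently, a factor with mean at least $(1-\sum_mc_n(y_m)u_m)_+$.
- The first edges of the two paths compete with each other. They contribute $(1-u_1)(1-u_{t+1})$.
- At each step there are at most $2t$ further possible edges to nodes on the paths, each present with probability at most $\alpha$. They contribute a factor with mean at least $(1-2t\alpha\sum_mu_m)_+$.

Hence the true density is at least (2.2) multiplied by

$$\Theta=\Big(1-u_1-u_{t+1}-2t\alpha\sum_mu_m-\sum_mu_m^2\Big)_+ .$$

The last sum makes $\Theta$ vanish outside $[0,1]^{2t}$, so the inequality holds on all of $\mathbb R_+^{2t}$. By (2.1), $\mathbb E_0\Theta\ge1-\eta$. The true law restricted to $\mathcal A$ and the law $\mathbb P_0$ both dominate $\Theta\,d\mathbb P_0$, and both have mass at most one. The two claims follow. ∎

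## 2.2 Upper bounds

**Theorem 2.2.1 (Pointwise variance bound).** *For all $t\ge1$ and $x\in Q$,*

$$v_{n,t}(x)\le C(B^2+\sigma^2)\Big(\frac1D+\frac{t^2}{D^2}+\frac{\alpha t^2}{D}\Big).$$

*Proof.* If $2t\ge n$, then $\alpha t^2/D\ge t^2/n\ge1/2$ and (1.2) suffices. Assume $2t<n$.

Given the graph, let $\nu$ and $\tilde\nu$ be the laws of the simple and the non-backtracking walk after $t$ steps. A dead walk is assigned the label $0$, and both walks die if the root is isolated. Writing $\nu(Y)=\sum_i\nu_iY_i$, we have $\hat f_t(x)=\nu(Y)$.

Couple the walks by also giving a mark to the edge just used, and letting the simple walk follow the smallest of all marks. They agree until this extra mark is the smallest, an event we call separation. Let $\chi$ be the probability of separation within $t$ steps, given the graph. Then $\|\nu-\tilde\nu\|_1\le2\chi$, so

$$\mathbb E\big[(\nu(Y)-\tilde\nu(Y))^2\big]\le4(B^2+\sigma^2)\,\mathbb E[\chi^2].$$

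Now $\mathbb E[\chi^2]$ is the probability that two conditionally independent copies both separate. The extra marks are independent of the non-backtracking walks. On $\mathcal A$, given $(z,u)$, both copies therefore separate with probability at most

$$\varphi=\min\Big(1,\sum_{m\le t}u_m\Big)\min\Big(1,\sum_{m>t}u_m\Big).$$

Lemma 2.1.1 and (2.1) give $\mathbb E[\chi^2]\le3\eta+2t^2/D^2$.

Finally, let $e,e'$ be the endpoints of the two non-backtracking walks. Then

$$\mathbb E\big[(\tilde\nu(Y)-T^tf(x))^2\big]=\mathbb E\big[(Y_e-T^tf(x))(Y_{e'}-T^tf(x))\big].$$

After averaging over the noise, the product is at most $4B^2+\sigma^2$ on $\mathcal A^c$. On $\mathcal A$ it equals $(f(z_t)-T^tf(x))(f(z_{2t})-T^tf(x))$, which is centered under $\mathbb P_0$. By Lemma 2.1.1 the expectation is at most $(12B^2+\sigma^2)\eta$. The triangle inequality in $L^2$ completes the proof. ∎

## 2.3 Lower bounds

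The term $1/D$ appears in the first round. The next lemma is a small variant of the lower bound in [Gjo23, Section 2.2].

**Lemma 2.3.1.** *For $1\le D\le n\alpha$ there is a model with $k\le\alpha$ and $D\le d_n\le2D$ in which $v_{n,1}(x)\ge(B^2+\sigma^2)/(6D)$ for all $x\in Q$.*

*Proof.* Take $\lfloor n\alpha/D\rfloor$ disjoint balls of equal mass, with $k=\alpha$ inside each ball and $k=0$ between balls. Let $f=B$ on half of the mass of each ball and $f=-B$ on the other half. Then $Tf=0$. With $\hat d$ the degree of the root, Cauchy-Schwarz gives

$$\frac{v_{n,1}(x)}{B^2+\sigma^2}=\mathbb E\frac{\mathbb I(\hat d>0)}{\hat d}\ge\frac{\mathbb P(\hat d>0)^2}{d_n(x)}\ge\frac{(1-e^{-1})^2}{2D}\ge\frac1{6D}.\qquad∎$$

The term $t^2/D^2$ comes from backtracking. A walk on the graph can always return along the edge it has just used, whereas the chain $T$ has no memory of that edge. In the following example these returns all push in the same direction.

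**Theorem 2.3.2.** *Let $2\le t\le D+1$ and $n\alpha\ge(2D)^t$. There is a model with $k\le\alpha$ and $D\le d_n\le D+\frac12$ such that, on a set of positive mass,*

$$v_{n,t}(x)\ge\frac{B^2(t-1)^2}{300D^2}.$$

*Proof.* Take disjoint closed balls $Q_0,\dots,Q_t$, called layers, with masses $\mu_s$ proportional to $(2D)^s$. Put $k=D/(n\mu_{s+1})$ between $Q_s$ and $Q_{s+1}$, put $k=D/(n\mu_t)$ inside $Q_t$, and put $k=0$ elsewhere. Since $\mu_1\ge(2D)^{1-t}/2$, we have $k\le(2D)^t/n\le\alpha$.

A point of $Q_s$ has expected degree $D$ towards the next layer, or towards its own layer if $s=t$. For $s\ge1$ it has expected degree $1/2$ towards the previous layer. With $f=B\,\mathbb I(Q_t)$ and $x\in Q_0$,

$$T^tf(x)=Ba^{t-1},\qquad a=\frac{D}{D+1/2}.$$

Similarly, $\mathbb E\hat f_t(x)/B$ is the probability that the simple walk moves up one layer at every step. Condition on the positions. Let $n_s$ be the number of nodes in $Q_s$, and put $\lambda_s=Dn_{s+1}/(n\mu_{s+1})$.

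Suppose the walk reaches a node of $Q_s$ at time $s$, where $1\le s<t$. That node has at least one edge downwards. Its number $F$ of edges upwards has mean $\lambda_s$ and is independent of the walk so far. By Jensen's inequality, the next step goes up with probability at most $\mathbb E[F/(F+1)]\le\lambda_s/(\lambda_s+1)$.

Multinomial counts are negatively associated [JP83]. In particular, for nonnegative increasing functions of distinct counts, the mean of the product is at most the product of the means. Since $\mathbb E\lambda_s=D$, Jensen's inequality again gives

$$\mathbb E\hat f_t(x)\le B\prod_{s=1}^{t-1}\mathbb E\frac{\lambda_s}{\lambda_s+1}\le Bb^{t-1},\qquad b=\frac D{D+1}.$$

We have $a-b\ge1/(6D)$ and $b^{t-2}\ge e^{-1}$. Hence $a^{t-1}-b^{t-1}\ge(t-1)/(6eD)$. We conclude with $v_{n,t}(x)\ge(T^tf(x)-\mathbb E\hat f_t(x))^2$. ∎

**Corollary 2.3.3.** *Let $\sigma\le B$, $\alpha\le1/D$ and $n\alpha\ge(2D)^{D+1}$. Over all models satisfying Assumption 1, and for every $t\ge1$,*

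$$\sup_{k,p,f,x}\ \max_{1\le s\le t}v_{n,s}(x)\asymp B^2\min\Big\{1,\ \frac1D+\frac{t^2}{D^2}\Big\}.$$

*Proof.* The upper bound follows from Theorem 2.2.1 and (1.2). For the lower bound use Lemma 2.3.1 and, if $t\ge2$, Theorem 2.3.2 at depth $\min(t,\lfloor D\rfloor+1)$. ∎

# 3 Integrated Variance of Iterated GNW

The bad points of Theorem 2.3.2 have very small mass, and we now show that a typical point tolerates far more rounds. When $t\gg D$ the walk backtracks many times, so the path argument no longer applies. We instead compare the resolvents of $P$ and $T$ through a least squares problem. Throughout the chapter,

$$\varepsilon=\frac{1+\alpha t}{D}.$$

## 3.1 Effective resistances

For a finite graph $H$ and a node $o$, define

$$\mathcal E_H(g)=\sum_{\{i,j\}\in H}\Big[(g_i-g_j)^2+\frac{g_i^2+g_j^2}{t}\Big],\qquad r_H(o)=\sup\{g_o^2:\mathcal E_H(g)\le1\}.$$

The *resistance* $r_H(o)$ can only increase when edges or other nodes are deleted. It is infinite when $o$ is isolated. For a set $S$ of nodes, let $\partial S$ be the set of nodes outside $S$ with a neighbour in $S$. The next lemma adapts an argument of Benjamini and Kozma [BK05].

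**Lemma 3.1.1.** *Let $b\ge2$ and let $M\ge1$ be an integer. If $|\partial S|\ge b|S|$ for every connected set $S\ni o$ with $|S|\le M$, then*

$$r_H(o)\le\frac4b\Big(1+\frac tM\Big).$$

*Proof.* Restrict to the component of $o$, which has more than $M$ nodes. Let $g$ solve

$$\sum_{j\sim i}(g_i-g_j)+\frac{\deg(i)}{t}g_i=\mathbb I(i=o). \tag{3.1}$$

The matrix of this system is that of $\mathcal E_H$, so $r_H(o)=g_o$. A Neumann series shows that $g>0$. Summing (3.1) gives $\sum_ig_i\le\sum_i\deg(i)g_i=t$.

By (3.1), each $i\ne o$ has a neighbour with a strictly larger value. Order the nodes so that $g_{(1)}\ge g_{(2)}\ge\cdots$. The set $S_m$ of the first $m$ nodes is then connected and contains $o$. Summing (3.1) over $S_m$ yields

$$\sum_{j\in\partial S_m}(g_{(m)}-g_j)\le1,$$

and all terms are nonnegative. For $m\le M$, it follows that at least $bm/2$ nodes of $\partial S_m$ satisfy $g_j\ge g_{(m)}-2/(bm)$. As $bm/2\ge m$, we get $g_{(2m)}\ge g_{(m)}-2/(bm)$.

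Apply this for $m=1,2,4,\dots$, up to the largest power of two not exceeding $M$. The last application gives at least $bM/4$ nodes with $g_j\ge g_o-4/b$. Since $\sum_ig_i\le t$, we obtain $g_o-4/b\le4t/(bM)$. ∎

At bounded degree, some nodes of $G$ have large resistance. It is not enough to know that they are few, because a few nodes can form a cut. The next lemma covers them by an independent random set together with a set of density $O(\alpha/D)$.

**Lemma 3.1.2.** *There is an absolute constant $D_0$ with the following property. If $D\ge D_0$, then on an enlarged probability space there are variables $\zeta_i,\beta_i\in\{0,1\}$, $i\le n+1$, such that:*

*(a) the $\zeta_i$ are i.i.d. with mean $1-1/D$, and independent of $(X,\beta)$;*

*(b) $\mathbb P(\beta_i=1\mid X_I)\le C\alpha/D$ for every set $I\ni i$ of at most three nodes, where $X_I=(X_j)_{j\in I}$;*

*(c) if $\zeta_i=1$ and $\beta_i=0$, then $r_G(i)\le192\varepsilon$.*

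*Proof.* Put $M=\lfloor1/\alpha\rfloor\ge1/(2\alpha)$, $b=D/24$ and $r_*=4(1+t/M)/b\le192\varepsilon$.

*Construction.* Given $X$, draw for each pair $\{i,j\}$ three independent Bernoulli variables $a^0_{ij},a_{i\to j},a_{j\to i}$ with parameter $k_{ij}/3$. Their maximum has mean at most $k_{ij}$, so we can realise $G$ with $a_{ij}$ at least this maximum. Let $G^0$ be the graph with edges $a^0$. Let $G_i\subseteq G$ be obtained from $G^0$ by replacing the edges at $i$ with those given by $(a_{i\to j})_j$. Set

$$\pi_i=\mathbb P\big(r_{G_i}(i)>r_*\mid X,G^0\big),\qquad\beta_i=\mathbb I(\pi_i>1/D).$$

Let $U_i$ be fresh independent uniform variables. If $\beta_i=1$, put $\zeta_i=\mathbb I(U_i\le1-1/D)$. Otherwise put

$$\zeta_i=\mathbb I\big(r_{G_i}(i)\le r_*\big)\ \mathbb I\Big(U_i\le\frac{1-1/D}{1-\pi_i}\Big).$$

Given $(X,G^0)$, the $\zeta_i$ depend on disjoint families of independent variables and have mean $1-1/D$. This proves (a), and (c) follows from $G_i\subseteq G$. To prove (b), we condition on $X_I$ and bound the $M$-th moment of $\pi_i$.

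*A set with small boundary.* Let $V'$ be the set of nodes outside $I$. Form a graph $H$ by attaching $M$ clones $o_1,\dots,o_M$ of node $i$ to the restriction of $G^0$ to $V'$. Each clone has position $X_i$ and its own independent copy of $(a_{i\to j})_{j\in V'}$. Deleting nodes increases resistance, so $\mathbb E[\pi_i^M\mid X_I]$ is at most the probability that every $o_m$ has resistance above $r_*$ in the subgraph on $V'\cup\{o_m\}$.

On this event we construct disjoint sets $S_1,S_2,\dots$. At stage $m$, apply Lemma 3.1.1 to $o_m$ in the subgraph on $(V'\cup\{o_m\})\setminus(S_1\cup\dots\cup S_{m-1})$. It gives a connected set $S_m\ni o_m$ of size at most $M$, with fewer than $b|S_m|$ boundary nodes in that subgraph. Stop as soon as the union $S$ has at least $M$ nodes. Then:

- $M\le|S|<2M$;
- $S$ is spanned by a forest of $H$ in which each tree contains exactly one clone;
- $S$ has fewer than $b|S|$ neighbours in $V'\setminus S$.

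*Union bound.* Fix a candidate forest $F$ with node set $S$, and condition on the positions in $S$. The forest is present with probability at most $\prod_{\{j,l\}\in F}k_{jl}$. Independently of this, the number of neighbours of $S$ in $V'\setminus S$ is binomial.

There are at least $n-2-2M\ge n/2$ trials, because $n\ge DM$. Since $|S|\alpha/3\le1$ and $1-e^{-y}\ge y/2$ on $[0,1]$, the success probability is at least $\frac16\sum_{j\in S}c_n(X_j)$. The mean is therefore at least $\frac1{12}\sum_{j\in S}d_n(X_j)\ge2b|S|$. With $\delta=1/192$, Chernoff's bound shows that there are fewer than $b|S|$ neighbours with probability at most

$$\exp\Big(-2\delta\sum_{j\in S}d_n(X_j)\Big)\le e^{-\delta DM}\prod_{j\in S}e^{-\delta d_n(X_j)}.$$

Give a tree the weight $\mathbb E\big[\prod_{\text{edges}}k_{jl}\prod_{\text{nodes}}e^{-\delta d_n(X_j)}\big]$. Let $Z_m(x)$ be the total weight of the trees of height at most $m$ with a fixed root at position $x\in Q$ and all other nodes in $V'$. Then $Z_0=e^{-\delta d_n}$. Decomposing at the root, and dropping the requirement that the subtrees be disjoint,

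$$Z_{m+1}(x)\le e^{-\delta d_n(x)}\big(1+c_n(x)\sup Z_m\big)^n\le\exp\big(d_n(x)(\sup Z_m-\delta)\big).$$

For $D_0$ large, induction gives $Z_m\le e^{-\delta D/2}\le\delta/2$ for all $m$. Weights multiply over the disjoint trees of a forest, so the total weight of all forests is at most $(1+\delta/2)^M\le2^M$.

Thus $\mathbb E[\pi_i^M\mid X_I]\le2^Me^{-\delta DM}$. For $D_0$ large, Markov's inequality gives

$$\mathbb P(\beta_i=1\mid X_I)\le(2De^{-\delta D})^M\le e^{-\delta DM/2}\le e^{-\delta D/(4\alpha)}\le\frac{4\alpha}{\delta D}.\qquad∎$$

## 3.2 The decoupling trick for least squares

Let $\mathcal H=L^2(d_n(x)p(x)dx)$. Let $\hat{\mathcal H}$ be the Hilbert space of random vectors $u\in\mathbb R^{n+1}$, measurable with respect to $(X,G)$, with norm

$$\|u\|^2=\frac1{n+1}\,\mathbb E\sum_i\hat d_iu_i^2,$$

where vectors at distance zero are identified. The operators $T$ and $P$ are self-adjoint contractions of $\mathcal H$ and $\hat{\mathcal H}$ respectively. The sampling map $(Jg)_i=g(X_i)$ is an isometry from $\mathcal H$ into $\hat{\mathcal H}$.

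Fix a sign $\kappa\in\{-1,1\}$ and consider

$$R_\kappa=\big(\mathrm{Id}+t(\mathrm{Id}-\kappa T)\big)^{-1},\qquad\hat R_\kappa=\big(\mathrm{Id}+t(\mathrm{Id}-\kappa P)\big)^{-1}.$$

Both have spectrum in $[1/(1+2t),1]$. The sign $\kappa=-1$ will handle the negative spectrum of $P$ and $T$.

In this section $D\ge D_0$ and $f$ is bounded. We write $w=R_\kappa f$ and $\hat u=\hat R_\kappa Jf$. Define

$$\ell_{ij}(u)=(u_i-f(X_i))^2+(u_j-f(X_j))^2+t(u_i-\kappa u_j)^2,\qquad\Phi(u)=\sum_{i<j}a_{ij}\ell_{ij}(u).$$

Let $q_{ij}$ and $q$ be the same expressions with $f=0$. The $i$-th partial derivative of $\Phi$ is $2\hat d_i\,(u+t(u-\kappa Pu)-Jf)_i$, which vanishes at $\hat u$. Hence, for every vector $g$,

$$\Phi(\hat u+g)=\Phi(\hat u)+q(g). \tag{3.2}$$

Since $t(\mathrm{Id}-\kappa T)w=f-w$, we also have

$$\Phi_0:=\mathbb E\,\Phi(Jw)=(n+1)\big(\|f-w\|^2+\langle w,f-w\rangle\big)=(n+1)\langle f,f-w\rangle\le(n+1)\|f\|^2. \tag{3.3}$$

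By (3.2), $\hat u$ is close to $Jw$ if $\mathbb E\Phi(\hat u)$ is nearly as large as $\Phi_0$. To prove this, put $\gamma_i=\zeta_i(1-\beta_i)$ and

$$\Psi(u)=\sum_{i<j}k_{ij}\gamma_i\gamma_j\ell_{ij}(u).$$

The next lemma replaces the random edges by their probabilities. It combines the decoupling idea of [Gjo23] with the classical leave-one-out bound for least squares.

**Lemma 3.2.1 (Decoupling trick).** $\ \mathbb E\,\Phi(\hat u)\ge(1+C\varepsilon)^{-2}\,\mathbb E\min_u\Psi(u)$.

*Proof.* Let $\hat u^{ij}$ be the vector $\hat u$ computed with $a_{ij}$ set to $1$. Given $X$, it is independent of $a_{ij}$. Therefore

$$\mathbb E[a_{ij}\ell_{ij}(\hat u)]=\mathbb E[a_{ij}\ell_{ij}(\hat u^{ij})]=\mathbb E[k_{ij}\ell_{ij}(\hat u^{ij})]. \tag{3.4}$$

Suppose $\gamma_i\gamma_j=1$. For every $g$ we have $q(g)\ge t\,\mathcal E_G(|g|)$. Lemma 3.1.2(c) then gives

$$q_{ij}(g)\le3t(g_i^2+g_j^2)\le\theta q(g),\qquad\theta=1152\varepsilon.$$

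We claim that $\ell_{ij}(\hat u)\le(1+\theta)^2\ell_{ij}(\hat u^{ij})$. This is clear if $a_{ij}=1$.

If $a_{ij}=0$, then $\hat u^{ij}$ minimises $\Phi+\ell_{ij}$. Differentiate at this minimiser in the direction $g=\hat u-\hat u^{ij}$. By (3.2), the derivative of $\Phi$ is $-2q(g)$. By Cauchy-Schwarz, that of $\ell_{ij}$ is at most $2(\ell_{ij}(\hat u^{ij})q_{ij}(g))^{1/2}$. The two derivatives sum to zero, so

$$q_{ij}(g)\le\theta q(g)\le\theta\big(\ell_{ij}(\hat u^{ij})\,q_{ij}(g)\big)^{1/2}.$$

Thus $q_{ij}(g)^{1/2}\le\theta\,\ell_{ij}(\hat u^{ij})^{1/2}$, and the claim follows from the triangle inequality.

Summing (3.4) over all pairs now gives $\mathbb E\Phi(\hat u)\ge(1+\theta)^{-2}\,\mathbb E\Psi(\hat u)$. ∎

**Lemma 3.2.2.** $\ \mathbb E\min_u\Psi(u)\ge(1-C\varepsilon)\Phi_0$.

*Proof.* Put $\rho_{ij}=w(X_i)-f(X_i)+t(w(X_i)-\kappa w(X_j))$. The equation for $w$ and Cauchy-Schwarz give

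$$\mathbb E[k_{ij}\rho_{ij}\mid X_i]=0,\qquad\rho_{ij}^2\le(1+t)\,\ell_{ij}(Jw). \tag{3.5}$$

With sums over $j\ne i$, define

$$A_i=\sum_jk_{ij}\gamma_j\rho_{ij},\qquad m_i=\sum_jk_{ij}\gamma_j,\qquad W_i=\sum_jk_{ij}\rho_{ij}^2.$$

Expanding the squares and dropping the terms $t(g_i-\kappa g_j)^2$, we get

$$\Psi(Jw+g)\ge\Psi(Jw)+\sum_i\gamma_i(2g_iA_i+m_ig_i^2)\ge\Psi(Jw)-\sum_i\frac{A_i^2}{m_i}.$$

Parts (a) and (b) of Lemma 3.1.2 give $\mathbb E\Psi(Jw)\ge(1-C/D)\Phi_0$. By (3.5), $\sum_i\mathbb EW_i\le2(1+t)\Phi_0$. Since $\alpha(1+t)/D\le\varepsilon$, it remains to prove

$$\mathbb E\frac{A_i^2}{m_i}\le\frac{C\alpha}{D}\,\mathbb EW_i. \tag{3.6}$$

Write $d_i=d_n(X_i)$ and

$$A_i'=\sum_jk_{ij}\zeta_j\rho_{ij},\qquad m_i'=\sum_jk_{ij}\zeta_j,\qquad m_i''=\sum_jk_{ij}\beta_j.$$

By Cauchy-Schwarz, $A_i^2\le m_iW_i$ and $(A_i-A_i')^2\le m_i''W_i$. If $m_i'\ge d_i/2$ and $m_i''\le d_i/4$, then $m_i\ge d_i/4$. In all cases, therefore,

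$$\frac{A_i^2}{m_i}\le\frac{8(A_i')^2}{d_i}+W_i\Big(\frac{8m_i''}{d_i}+\mathbb I(m_i'<d_i/2)\Big). \tag{3.7}$$

Given $X_i$, the summands of $A_i'$ are independent and centered. Since $k_{ij}^2\le\alpha k_{ij}$, we get $\mathbb E[(A_i')^2\mid X_i]\le\alpha\,\mathbb E[W_i\mid X_i]$. This handles the first term of (3.7).

For the second term, expand $W_i=\sum_lk_{il}\rho_{il}^2$ and condition on $(X_i,X_l)$ in the $l$-th summand. Lemma 3.1.2(b), applied to $\beta_j$ with $I=\{i,j,l\}$, gives

$$\mathbb E[m_i''\mid X_i,X_l]\le\frac{C\alpha}{D}(d_i+\alpha).$$

Moreover $m_i'\ge\sum_{j\ne i,l}k_{ij}\zeta_j$. This sum has conditional mean $(1-1/n)(1-1/D)d_i\ge3d_i/4$ and conditional variance at most $\alpha d_i$. By Chebyshev's inequality,

$$\mathbb P(m_i'<d_i/2\mid X_i,X_l)\le16\alpha/D.$$

The bracket in (3.7) thus has conditional mean at most $C\alpha/D$, which proves (3.6). ∎

## 3.3 Upper bounds

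The norms below are operator norms from $\mathcal H$ to $\hat{\mathcal H}$, and $D\ge1$ is again arbitrary.

**Theorem 3.3.1.** *For $\kappa=\pm1$ and every $\psi\in C^2[0,1]$,*

$$\|\psi(\hat R_\kappa)J-J\psi(R_\kappa)\|\le C\|\psi\|_{C^2}\sqrt\varepsilon. \tag{3.8}$$

*Moreover,*

$$\|P^tJ-JT^t\|^2\le C\,\frac{1+\alpha t}{D}. \tag{3.9}$$

*Proof.* Let $\Delta=\hat R_\kappa J-JR_\kappa$. We first show that $\|\Delta\|^2\le C\varepsilon$. Since $\|\Delta\|\le2$, we may assume that $\varepsilon$ is below a small absolute constant, and in particular that $D\ge D_0$. For bounded $f$, equations (3.2) and (3.3) and the two preceding lemmas give

$$(n+1)\|\Delta f\|^2\le\mathbb E\,q(Jw-\hat u)=\Phi_0-\mathbb E\Phi(\hat u)\le C\varepsilon\Phi_0\le C\varepsilon(n+1)\|f\|^2.$$

Bounded functions are dense in $\mathcal H$, so the claim follows.

The passage to $\psi$ is a standard argument for operator Lipschitz functions [AP16]. After complexifying the spaces, Duhamel's formula reads

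$$e^{i\omega\hat R_\kappa}J-Je^{i\omega R_\kappa}=i\int_0^\omega e^{i(\omega-s)\hat R_\kappa}\,\Delta\,e^{isR_\kappa}\,ds.$$

The left side therefore has norm at most $|\omega|\,\|\Delta\|$. Extend $\psi$ to a $C^2$ function supported in $[-1,2]$ with comparable norm, and write $\psi(r)=\int\hat\psi(\omega)e^{i\omega r}d\omega$. Cauchy-Schwarz and Plancherel's theorem give $\int|\omega\hat\psi(\omega)|d\omega\le C\|\psi\|_{C^2}$. This proves (3.8).

For (3.9), first let $t\ge3$. Put $\phi(y)=(1-y/t)_+^t$ and $\psi(r)=\phi(1/r-1)$, with $\psi(0)=0$. For $y\ge0$, the functions $|\phi|,|\phi'|,|\phi''|$ are at most $e^{-y/3}$. With $y=1/r-1$,

$$\psi'=-(1+y)^2\phi',\qquad\psi''=(1+y)^4\phi''+2(1+y)^3\phi'.$$

Hence $\|\psi\|_{C^2}\le C$, uniformly in $t$. For $\lambda\in[-1,1]$ we have $\psi\big(1/(1+t(1-\kappa\lambda))\big)=(\kappa\lambda)_+^t$. Consequently

$$P^t=\psi(\hat R_1)+(-1)^t\psi(\hat R_{-1}),\qquad T^t=\psi(R_1)+(-1)^t\psi(R_{-1}),$$

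and (3.8) gives (3.9). For $t\le2$, apply (3.8) with $\kappa=1$ and a smooth $\psi$ equal to $(1-(1/r-1)/t)^t$ on $[1/5,1]$. ∎

**Theorem 3.3.2 (Sharp variance bound at every depth).** *For every LPM satisfying Assumption 1 and every $t\ge1$,*

$$\frac1{\bar d}\int v_{n,t}(x)\,d_n(x)p(x)dx\le C\,\frac{B^2(1+\alpha t)+\sigma^2}{D}.$$

*In particular, $\bar v_{n,t}$ is at most $\bar d/D$ times the right side.*

*Proof.* Let $o=n+1$, with $X_o$ random. The error is

$$e:=\hat f_t-T^tf(X_o)=(P^tJf-JT^tf)_o-(P^t)_{oo}f(X_o)+\sum_{j\le n}(P^t)_{oj}\epsilon_j.$$

By exchangeability and (3.9), the first term satisfies

$$\mathbb E\big[\hat d_o(P^tJf-JT^tf)_o^2\big]=\|P^tJf-JT^tf\|^2\le C\varepsilon B^2\bar d.$$

Given $(X,G)$, the sum of the other two terms has second moment at most $(B^2+\sigma^2)\sum_j(P^t)_{oj}^2$. The matrix $P^{t-1}$ is a contraction for the weights $\hat d_i$. Applying it to each column of $P$ gives

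$$\sum_{i,j}\hat d_i(P^t)_{ij}^2\le\sum_{i,j}\hat d_iP_{ij}^2\le n+1.$$

By exchangeability again, $\mathbb E[\hat d_oe^2]\le C\varepsilon B^2\bar d+2(B^2+\sigma^2)$.

Finally, $d_n(X_o)\le2\hat d_o+d_n(X_o)\,\mathbb I(\hat d_o<d_n(X_o)/2)$. By (1.2) and Chernoff's bound,

$$\mathbb E[d_n(X_o)e^2]\le2\,\mathbb E[\hat d_oe^2]+(4B^2+\sigma^2)\sup_{y>0}ye^{-y/8}.$$

Dividing by $\bar d\ge D$ gives the first claim. The second follows from $d_n\ge D$. ∎

## 3.4 Lower bounds

The term $\alpha t/D$ comes from the sampling of the nodes. In the example below, communities of about $D/\alpha$ nodes communicate through bridges of about $D/(\alpha t)$ nodes. After $t$ rounds the output depends on the mass of the bridge, and the sample determines that mass only to relative accuracy $\sqrt{\alpha t/D}$.

**Theorem 3.4.1.** *Let $1\le D\le n\alpha/6$, $t\ge1$, $h>0$ and $k(x,z)=\alpha\,\mathbb I(\|x-z\|\le h)$. There are a function $f$ with $\|f\|_\infty\le B$ and a finite family $\mathcal P$ of densities, each with $D\le d_n\le8D$ on its support, such that*

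$$\max_{p\in\mathcal P}\int\mathbb E\big[(\hat g(x)-T^tf(x))^2\big]p(x)dx\ge cB^2\min\Big\{1,\frac{\alpha t}D\Big\}$$

*for every estimator $\hat g$. The estimator may use $k$, $f$, the graph, the labels and all the latent positions.*

*Proof.* A *block* consists of three balls of radius $h/10$, whose centres lie on a line at spacing $0.7h$. The kernel vanishes between the two outer balls and equals $\alpha$ for all other pairs of points in the block. Let $f$ equal $B$, $0$ and $-B$ on the three balls, in order. If the balls have masses $\mu$, $\theta\mu$ and $\mu$, then $Tf=f/(1+\theta)$ on the block. Hence

$$T^tf=(1+\theta)^{-t}f. \tag{3.10}$$

Set

$$N=\Big\lfloor\frac{n\alpha}{(4+2/t)D}\Big\rfloor\ge1,\qquad\mu=\frac1{(4+2/t)N},\qquad\tau^2=\frac1{32}\min\Big\{1,\frac{\alpha t}D\Big\}.$$

Take $N$ pairs of blocks, with any two blocks more than $h$ apart. For $\omega\in\{-1,1\}^N$, let $p_\omega$ be constant on each ball. Every outer ball has mass $\mu$, and the two blocks of pair $l$ have $\theta=(1+\omega_l\tau)/t$ and $\theta=(1-\omega_l\tau)/t$. The total mass is one. Since $D\le n\alpha\mu\le2D$ and $\theta\le2$, the degrees lie in $[D,8D]$.

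We use Assouad's method [Tsy09]. If $\omega$ and $\omega'$ differ only in coordinate $l$, then

$$\int(\sqrt{p_\omega}-\sqrt{p_{\omega'}})^2=\frac{4\mu}t\big(1-\sqrt{1-\tau^2}\big)\le\frac{4\mu\tau^2}t.$$

The total variation distance between the two laws of $(X_1,\dots,X_n)$ is therefore at most

$$\Big(\frac{4n\mu\tau^2}t\Big)^{1/2}\le\Big(\frac{8D\tau^2}{\alpha t}\Big)^{1/2}\le\frac12.$$

Given the positions, the law of the edges and labels does not depend on $\omega$. So the same bound holds for all the data, conditionally on $X_{n+1}=x$.

On $[0,2]$, the derivative of $y\mapsto(1+y/t)^{-t}$ has absolute value at least $e^{-4}$. Let $x$ lie in an outer ball of pair $l$. By (3.10), the two values $a,a'$ of $T^tf(x)$ satisfy $|a-a'|\ge2e^{-4}\tau B$. Since $(\hat g-a)^2+(\hat g-a')^2\ge(a-a')^2/2$, the average of the two risks at $x$ is at least $(a-a')^2/8\ge e^{-8}\tau^2B^2/2$.

On the outer balls, $p_\omega$ does not depend on $\omega$ and has total mass at least $2/3$. Averaging over $\omega$ and integrating over these balls gives the lower bound $e^{-8}\tau^2B^2/3$. ∎

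**Corollary 3.4.2.** *Let $\sigma\le B$ and $1\le D\le n\alpha/6$. Over all models with $k\le\alpha$ and $D\le d_n\le8D$, and for every $t\ge1$,*

$$\sup_{k,p,f}\ \max_{1\le s\le t}\bar v_{n,s}\asymp B^2\min\Big\{1,\frac{1+\alpha t}D\Big\}.$$

*For $t\ge1/\alpha$ the same holds for $\sup\bar v_{n,t}$, and $\hat f_t$ is a minimax rate-optimal estimator of $T^tf$.*

*Proof.* The upper bounds follow from Theorem 3.3.2 and (1.2). The lower bounds follow from Lemma 2.3.1 and Theorem 3.4.1. ∎

## 3.5 Discussion

**Remark 3.5.1 (Bandwidth and sparsity).** Let $k(x,z)=\alpha K((x-z)/h)$. Under the assumptions of [Gjo23, Chapter 3] on the kernel and the support, with $p$ bounded below and $h$ small, Section 3.2 of that report shows that $d_n(x)$ is at least a constant multiple of $n\alpha h^d$. If also $p\in L^2$, Young's inequality gives $\bar d\le n\alpha h^d\|K\|_1\|p\|_2^2$. Theorem 3.3.2 then becomes

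$$\bar v_{n,t}\le C'\Big(\frac1{n\alpha h^d}+\frac t{nh^d}\Big),$$

with $C'$ independent of $n,\alpha,h,t$. The first term is the known variance of one round. The cost of depth does not involve $\alpha$. We do not claim that the second term is sharp within this narrower class.

**Remark 3.5.2 (The gap between the two thresholds).** Take $D=\log\log n$ and $\alpha=n^{-1/2}$. In the layered model of Theorem 2.3.2, the error at some points is bounded away from zero after about $\log\log n$ rounds. In the same model, the integrated error is $O(1/D)$ at every depth up to $\sqrt n$.

**Remark 3.5.3 (Other filters).** With $\kappa=1$ and $\psi(r)=r$, inequality (3.8) covers Laplacian-regularised smoothing and personalised PageRank propagation. With $\psi(r)=e^{1-1/r}$ it covers the heat kernel $e^{-t(\mathrm{Id}-P)}$.

Pointwise activations commute with $J$. Consider a network of $L$ layers, each applying $P^t$ and then a 1-Lipschitz activation that fixes $0$. By induction from (3.9), its output on $Jf$ is within $CL\sqrt\varepsilon\,\|f\|$ of the sampled population output in $\hat{\mathcal H}$.

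# Conclusion

In the worst case, the variance bound of GNW survives $\sqrt D$ rounds at a fixed point of a large sparse graph, and $1/\alpha$ rounds after integration. Concentration is lost at depths $D$ and $D/\alpha$ respectively. The first limit is caused by backtracking. The second is caused by the sampling of the nodes and applies to every estimator.

Three questions remain open. For $\alpha\gg1/D$ our pointwise bounds do not match. For $1\ll t\ll1/\alpha$ we have determined the worst error over the first $t$ rounds, but the error of round $t$ alone may be smaller. Finally, we do not know whether the factor $\bar d/D$ in the unweighted form of Theorem 3.3.2 is needed when the degrees are very unequal.
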